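# Solvability and optimal control of a multi-species Cahn–Hilliard–Keller–Segel model in three dimensions with arbitrary chemotactic sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Gilardi, Signori and Sprekels proved strong well-posedness and first-order optimality conditions for a multi-species tumor growth model in two dimensions, with chemotactic sensitivities in $(0,1)$ and bounded controls. We prove global strong well-posedness in smooth bounded domains of dimension two or three, for all real sensitivities, all nonnegative square integrable controls, and regular admissible initial data of any size. The potential may be any semiconvex $C^2$ function on an open interval whose derivative blows up at the finite endpoints, provided that the mass source is compatible with this interval. The logistic damping $a^2$ may be weakened to $a^2/(\ln\ln a)^\gamma$ with $\gamma<1/84$. We also obtain Lipschitz dependence on the control, existence of optimal controls, and first-order necessary conditions. If the optimal phase variable touches the singular values of the potential, one adjoint equation is obtained only on an open set of full measure, and uniqueness of the adjoint state is not asserted.

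**AMS (MOS) Subject Classification:** 35K55, 35B65, 35Q92, 49J20, 49K20.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain and let $T>0$. We study the controlled system

$$\partial_t\varphi-\Delta\mu+\chi_\varphi\Delta n=-m\varphi+\mathfrak h(\varphi),\tag{1.1}$$
$$-\Delta\varphi+F'(\varphi)=\mu,\tag{1.2}$$
$$\partial_ta-\Delta a+\chi_a\operatorname{div}(a\nabla\sigma)=S_a(a)+u,\tag{1.3}$$
$$\partial_tn-\Delta n-\chi_\varphi\varphi=c_\varphi\varphi+c_nn+c_\sigma\sigma+c_0,\tag{1.4}$$
$$\partial_t\sigma-\Delta\sigma=1-\sigma+a(\chi_a-\sigma)\tag{1.5}$$

in $Q:=\Omega\times(0,T)$, with homogeneous Neumann conditions for all five unknowns and

$$(\varphi,a,n,\sigma)(0)=(\varphi_0,a_0,n_0,\sigma_0).\tag{1.6}$$

Here $\varphi$ is the tumor fraction and $\mu$ its chemical potential. The new vasculature $a$ follows the gradient of an angiogenetic factor $\sigma$, and $n$ is a nutrient. The model source is $S_a(a)=a-a^2$. Typical potentials are the quartic double well and the logarithmic potential $r\ln r+(1-r)\ln(1-r)+c_2r(1-r)$. The control $u\ge0$ is to be chosen so as to minimize

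$$\mathcal J(\varphi,u):=\frac{b_1}2\int_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{b_3}2\int_Q|u|^2.\tag{1.7}$$

The model goes back to [2]. Agosti and Signori [3] studied an uncontrolled version with more general mobilities and couplings. They obtained weak solutions for $d\le3$, regularity under further restrictions on the data, the sensitivity or the dimension, and uniqueness for $d=2$.

The closest work is that of Colli, Gilardi, Signori and Sprekels [7], whose variational formulation is (1.1)–(1.6) with $S_a(a)=a-a^2$. They proved strong well-posedness and derived optimality conditions for $d=2$, $\chi_\varphi,\chi_a\in(0,1)$, $0\le\sigma_0\le1$ and bounded controls, under growth conditions on $F$. Under the assumptions (A1)–(A5) of Section 2, we extend these results as follows.

1. Three space dimensions are allowed.
2. There is no restriction on $\chi_\varphi$, on $\chi_a$, or on the range of $\sigma_0$.
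3. The estimates involve only the $L^2(Q)$ norm of $u\ge0$, and the damping may be slightly subquadratic.
4. No growth condition on $F$ is needed for well-posedness. The same is true for the optimality conditions, in the form of Theorem 7.2.
5. The control-to-state map extends to an open subset of $L^2(Q)$, and $u\mapsto\varphi$ is Fréchet differentiable wherever $\varphi$ is separated from the singular values of $F$. In [7] the increments had to respect the control constraints.

We do not prove uniform separation for singular potentials in three dimensions.

The main obstacle is the pair (1.3), (1.5). For large $\chi_a$ and small $\sigma$ it is close to the logistic Keller–Segel system with signal production, whose three-dimensional large-data theory requires the damping to be strong compared with the sensitivity [18, 11]. For signal consumption, a smallness condition appears in [17] and strong damping in [12].

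Recently, Shi, Wang and Yang [14] solved the undamped consumption system for large data in every dimension, by an $\varepsilon$-regularity argument using the Neumann heat kernel. Their entropy inequality rests on a cancellation that occurs when cells move up the gradient of the consumed substance. In (1.5), if $\chi_a>1$ and $\sigma_0\le\chi_a$, the consumed quantity is $\chi_a-\sigma\ge0$ and the cells move down its gradient, so the cancellation is lost.

Our argument uses no entropy and is insensitive to the direction of the flux. Since $\sigma$ is bounded, its scaled energy must be small at some controlled scale near every point. The damping then forces geometric decay at all smaller scales. The scheme follows the $\varepsilon$-regularity pattern of [5], with a backward heat kernel as in [16] and a gain of integrability of the type found in [1].

Section 2 contains the assumptions and the main statements. Sections 3 and 4 treat existence, uniqueness and continuous dependence. Section 5 provides a linear estimate that needs no upper bound for $F''$. The control problem occupies Sections 6 and 7.

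## 2. Statement of the problem and results

The set $\Omega$ is bounded, connected and smooth. We put
$$H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad W:=\{v\in H^2(\Omega):\partial_{\boldsymbol n}v=0\},\quad W_3:=W\cap H^3(\Omega).$$
We write $\|\cdot\|$ and $\|\cdot\|_p$ for the norms of $H$ and $L^p(\Omega)$, and $\overline v$ for the mean of $v$ over $\Omega$. The interval $(0,T)$ is omitted from Bochner spaces. The spaces
$$\mathcal W_{-1}:=H^1(V^*)\cap L^2(V),\quad \mathcal W_0:=H^1(H)\cap L^2(W),\quad \mathcal W_1:=H^1(V)\cap L^2(W_3)$$
carry norms that include the supremum in time of the norm of $H$, $V$ and $W$, respectively.

We assume the following.

**(A1)** $m>0$ and $\chi_\varphi,\chi_a,c_\varphi,c_n,c_\sigma,c_0\in\mathbb R$.

**(A2)** $I$ is an open interval, $F\in C^2(I)$, and $F''\ge-\lambda$ for some $\lambda\ge0$. Moreover, $|F'(r)|\to\infty$ as $r$ approaches a finite endpoint of $I$.

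**(A3)** $\mathfrak h\in C^1(\mathbb R)\cap W^{1,\infty}(\mathbb R)$, and $m^{-1}\inf\mathfrak h$ and $m^{-1}\sup\mathfrak h$ belong to $I$.

**(A4)** $S_a\in C^1(\mathbb R)$, $S_a(0)=0$, and $S_a'$ is Lipschitz continuous. For some $C_0\ge0$, $\ell_0\in(0,1]$ and $\gamma\in[0,1/84)$,
$$S_a(r)\le C_0-\frac{\ell_0\,r^2}{(\ln\ln(r+e^e))^{\gamma}}\qquad\text{for all }r\ge0.$$

**(A5)** $\varphi_0\in W_3$ with $\varphi_0(\overline\Omega)\subset I$; $a_0\in V$ with $a_0\ge0$; and $n_0,\sigma_0\in W$.

The hypotheses of [7] imply these. Condition (A4) holds with $\gamma=0$ for $S_a(r)=r-\ell r^2$ and every $\ell>0$.

A *solution* is a quintuple satisfying (1.1)–(1.6) almost everywhere, with $\varphi\in I$ a.e. in $Q$ and
$$\begin{gathered}\varphi\in H^1(V)\cap L^\infty(W\cap W^{2,6}(\Omega)),\qquad F'(\varphi)\in L^\infty(L^6(\Omega))\cap L^2(L^\infty(\Omega)),\\ \mu\in L^\infty(V)\cap L^2(W_3),\qquad a\in\mathcal W_0,\qquad n,\sigma\in\mathcal W_1.\end{gathered}\tag{2.1}$$
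The space for $\varphi$ is compactly embedded in $C^0(\overline Q)$ by [15, Sect. 8, Cor. 4].

**Theorem 2.1.** *Let $d\in\{2,3\}$, assume (A1)–(A5), and let $u\in L^2(Q)$ be nonnegative. Then (1.1)–(1.6) has a unique solution, and $a\ge0$. All the norms in (2.1) are bounded by a constant $K_1$ that depends only on $\Omega$, $T$, the structure of the system, the initial data, and an upper bound for $\|u\|_{L^2(Q)}$.*

*For every $t\in[0,T]$ one has $\varphi(\cdot,t)\in I$ a.e. in $\Omega$. For all $t$ outside a closed null set, $\varphi(\overline\Omega,t)\subset I$. Moreover,*
$$r_-\le\varphi\le r_+\quad\text{in }\overline Q,\tag{2.2}$$
*with $r_\pm\in I$ depending on the same quantities as $K_1$, in each of the following cases:*

*(i) $I=\mathbb R$;*

*(ii) $d=2$ and $|F''|\le C_F\exp(C_F|F'|^{s})$ on $I$, for some $C_F>0$ and $s\in[1,2)$.*

**Theorem 2.2.** *Under the same assumptions, the solutions corresponding to two nonnegative controls $u_1,u_2\in L^2(Q)$ satisfy*
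$$\|\varphi_1-\varphi_2\|_{L^\infty(V^*)\cap L^2(V)}+\|a_1-a_2\|_{\mathcal W_0}+\|n_1-n_2\|_{\mathcal W_1}+\|\sigma_1-\sigma_2\|_{\mathcal W_1}\le K_2\|u_1-u_2\|_{L^2(Q)},$$
*where $K_2$ depends on the controls only through a bound for their $L^2(Q)$ norms.*

Compared with [7], the norms for $a,n,\sigma$ are stronger. The norm for $\varphi$ is weaker, since (2.2) is not assumed. The results on the control problem are Theorems 6.2, 7.1 and 7.2.

We use the following standard facts. Consider the Neumann heat equation with source in $L^2(V^*)$, $L^2(H)$ or $L^2(V)$, and initial value in $H$, $V$ or $W$, respectively. Its solution lies in $\mathcal W_{-1}$, $\mathcal W_0$ or $\mathcal W_1$, and the corresponding *maximal regularity* estimate holds on $(0,t)$ uniformly in $t\le T$.

Since $d\le3$, we have $\mathcal W_0\hookrightarrow L^{10}(Q)$. The embeddings $H^{3/4}(\Omega)\hookrightarrow L^4(\Omega)$ and $H^{7/4}(\Omega)\hookrightarrow L^\infty(\Omega)$ give
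$$\|\operatorname{div}(v\nabla z)\|\le c\min\{\|v\|_{H^{7/4}}\|z\|_W,\ \|v\|_V\|z\|_{H^{11/4}}\},\qquad \|vz\|_V\le c\|v\|_V\|z\|_W.\tag{2.3}$$

The Neumann heat kernel $G(\tau,x,y)$ of $\Omega$ is symmetric in $x,y$ and has unit mass. For $\tau>0$ in any bounded interval,
$$G+\sqrt\tau\,|\nabla_xG|\le c\,\tau^{-d/2}e^{-|x-y|^2/(c\tau)},\qquad G\ge c^{-1}\tau^{-d/2}e^{-c|x-y|^2/\tau}.\tag{2.4}$$
See [8] for the upper bounds and [6] for the lower bound.

Unless stated otherwise, $c$ denotes a positive constant with the same dependence as $K_1$.

## 3. Existence and stability

Equations (1.3) and (1.5) do not contain $\varphi,\mu,n$, so we solve them first.

### 3.1. The Keller–Segel subsystem

Let $(a,\sigma)\in\mathcal W_0\times\mathcal W_1$ solve (1.3), (1.5) with $u\ge0$ and $a_0\ge0$. In this subsection the initial data enter $c$ only through a bound for $\|a_0\|_V+\|\sigma_0\|_W$.

**Boundedness property.** We have $|S_a(r)|\le c(1+|r|)|r|$. Testing (1.3) by $-a^-$ therefore gives
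$$\frac12\frac d{dt}\|a^-\|^2+\|\nabla a^-\|^2\le c\,(1+\|a\|_6+\|\nabla\sigma\|_6)\,\|a^-\|_3\|a^-\|_V.$$
The bracket is bounded in time, and $\|v\|_3\le\varepsilon\|\nabla v\|+c_\varepsilon\|v\|$. Gronwall's lemma yields $a^-=0$.

Put $M_0:=\max\{1,|\chi_a|,\|\sigma_0\|_\infty\}$ and test (1.5) by $(\sigma-M_0)^+$ and by $-(\sigma+M_0)^-$. The right-hand sides are nonpositive. Hence
$$a\ge0,\qquad|\sigma|\le M_0.\tag{3.1}$$

The next estimate is the core of the paper.

**Proposition 3.1.** *Let $(a,\sigma)\in\mathcal W_0\times\mathcal W_1$ have initial value $(a_0,\sigma_0)$ and satisfy (1.5), (3.1) and*
$$\partial_ta-\Delta a+\chi_a\operatorname{div}(a\nabla\sigma)+\ell a^2\le f\quad\text{a.e. in }Q,\tag{3.2}$$
*where $\ell\in(0,1]$ and $f\in L^2(Q)$. Then*
$$\|\nabla\sigma\|_{L^6(Q)}\le\exp\exp(c\,\ell^{-84}).\tag{3.3}$$
*Here, and in the proof, $c$ depends only on $\Omega$, $T$, $\chi_a$ and a bound for $\|f\|_{L^2(Q)}+\|a_0\|_V+\|\sigma_0\|_W$.*

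*Proof.* Let $\rho((x,t),(y,s)):=\max\{|x-y|,|t-s|^{1/2}\}$ be the parabolic metric. Fix $z=(x,t)\in\Omega\times(0,T]$; no constant will depend on $z$. Put $R:=\operatorname{diam}\Omega+\sqrt T$, and for $k\ge0$ let
$$r_k:=2^{-k}R,\qquad P_k:=\{z'\in\Omega\times(0,t):\rho(z,z')<r_k\},\qquad [v]_{p,k}:=\Big(r_k^{-d-2}\int_{P_k}|v|^p\Big)^{1/p}.$$
Note that $P_0=\Omega\times(0,t)$, and that $[v]_{p,k}\le c[v]_{p',k}$ if $p\le p'$. We consider the scaled quantities
$$A_k:=r_k^2[a]_{1,k},\qquad B_k:=r_k^4[a]_{2,k}^2,\qquad D_k:=r_k^2[\nabla\sigma]_{2,k}^2.$$
Let $\theta:=2^{-3/4}$. For a nonnegative sequence $(X_k)$ write $X_k^*:=\max_{0\le j\le k}\theta^{k-j}X_j$. Finally, set $Y_k:=\max\{\theta^k,D_k^*\}$. The sequences $\theta^{-k}X_k^*$ and $\theta^{-k}Y_k$ are nondecreasing, and
$$Y_{k+1}=\max\{\theta Y_k,\,D_{k+1}\}.\tag{3.4}$$

**Step 1: the energy of the signal.** The bounded function $v:=\sigma-\chi_a$ solves
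$$\partial_tv-\Delta v+(1+a)v=1-\chi_a.$$
For $0<r\le R$, the function $\Phi(y,s):=G(t+r^2-s,x,y)$ solves the backward Neumann heat equation. Testing by $2v\Phi$ gives
$$\frac d{ds}\int_\Omega v^2\Phi+2\int_\Omega|\nabla v|^2\Phi+2\int_\Omega(1+a)v^2\Phi=2(1-\chi_a)\int_\Omega v\Phi\le c.$$
Therefore
$$\int_0^t\!\!\int_\Omega|\nabla\sigma(y,s)|^2\,G(t+r^2-s,x,y)\,dy\,ds\le c\qquad\text{for }0\le r\le R,\tag{3.5}$$
where the case $r=0$ follows from Fatou's lemma. Taking $r=r_k$ and using the lower bound in (2.4), we obtain $D_k\le c$. Thus $Y_k\le c$ for all $k$.

**Step 2: the density is controlled by the signal.** Let $t'\in(0,t]$ with $t'>t-r_k^2$, and now put $\Phi(y,s):=G(t'+r_k^2-s,x,y)$. Multiplying (3.2) by $\Phi$, we get
$$\int_\Omega(a\Phi)(t')+\ell\int_0^{t'}\!\!\int_\Omega a^2\Phi\le\int_\Omega a_0\Phi(0)+\int_0^{t'}\!\!\int_\Omega f\Phi+|\chi_a|\int_0^{t'}\!\!\int_\Omega a|\nabla\sigma||\nabla\Phi|.$$
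By (2.4) and $d\le3$, both $\|\Phi(0)\|_{6/5}$ and $\|\Phi\|_{L^2(\Omega\times(0,t'))}$ are at most $cr_k^{-1/2}$. The time argument of $G$ is at least $\max\{r_k^2,t-s\}$, so that
$$|\nabla\Phi|\le c\max\{r_k,\rho(z,\cdot)\}^{-d-1}\le c\sum_{j\le k}r_j^{-d-1}\mathbf 1_{P_j}.$$
By the Cauchy–Schwarz inequality, the right-hand side of the tested inequality is at most
$$cr_k^{-1/2}+c\sum_{j\le k}r_j^{-2}(B_jD_j)^{1/2}.$$

On the left-hand side, $\Phi(y,t')\ge c^{-1}r_k^{-d}$ for $|y-x|<r_k$. Integrating over $t'$ bounds $A_k$. The choice $t'=t$ bounds $\ell B_k$, because then $\Phi\ge c^{-1}r_k^{-d}$ on $P_k$. Since $4\theta>1$, we obtain
$$A_k+\ell B_k\le cr_k^{3/2}+c\sum_{j\le k}4^{j-k}(B_jD_j)^{1/2}\le c\theta^k+c(B_k^*Y_k)^{1/2}.$$
The last expression, multiplied by $\theta^{-k}$, is nondecreasing in $k$. Up to a factor $2$, it therefore also bounds $A_k^*+\ell B_k^*$. Young's inequality gives
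$$A_k^*\le c\ell^{-1}Y_k,\qquad B_k^*\le c\ell^{-2}Y_k.\tag{3.6}$$
With $k=0$ and $t=T$, this shows that $\|a\|_{L^2(Q)}\le c\ell^{-1}$.

**Step 3: a superlinear estimate.** Let $\sigma^0$ solve the Neumann heat equation with initial value $\sigma_0$ and the bounded source $1-\sigma$. The heat semigroup is bounded on $W$, and (2.4) bounds the gradient of the source contribution uniformly. Thus $\|\nabla\sigma^0\|_{L^\infty(L^6(\Omega))}\le c$. Duhamel's formula and (2.4) yield
$$|\nabla\sigma|\le|\nabla\sigma^0|+c\,\mathcal Ia,\qquad \mathcal Ia(z'):=\int_{\Omega\times(0,t')}\frac{a(z'')}{\rho(z',z'')^{d+1}}\,dz''\quad\text{for }z'=(x',t').\tag{3.7}$$
We estimate three contributions on $P_{k+1}$. First,
$$r_k[\nabla\sigma^0]_{6,k+1}\le cr_k^{1-d/6}\le cr_k^{1/2}\le c\theta^{7k/12}\le cY_k^{7/12}.$$

Second, if $z'\in P_{k+1}$ and $z''\in P_j\setminus P_{j+1}$ with $j<k$, then $\rho(z',z'')\ge r_{j+2}$. Since $2\theta>1$ and $Y_k\le c$,
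$$r_k\,\mathcal I(a\mathbf 1_{P_0\setminus P_k})\le c\sum_{j<k}2^{j-k}A_j\le cA_k^*\le c\ell^{-1}Y_k^{7/12}\quad\text{on }P_{k+1}.$$

Third, the kernel $\rho(0,\cdot)^{-d-1}$ is locally in $L^{6/5}(\mathbb R^{d+1})$, because $\frac65(d+1)<d+2$. Apply Young's convolution inequality to its restriction to $\{\rho(0,\cdot)<2r_k\}$. After scaling, interpolation and (3.6) give
$$r_k[\mathcal I(a\mathbf 1_{P_k})]_{12/5,k+1}\le cr_k^2[a]_{12/7,k}\le cA_k^{1/6}B_k^{5/12}\le c\ell^{-1}Y_k^{7/12}.$$

Altogether, with a constant $C_1\ge1$ of the same kind as $c$,
$$r_{k+1}[\nabla\sigma]_{12/5,k+1}\le c\ell^{-1}Y_k^{7/12},\qquad D_{k+1}\le C_1\ell^{-2}Y_k^{7/6}.\tag{3.8}$$
Put $\delta:=(\theta\ell^2/C_1)^6$. By (3.4) and (3.8),
$$Y_k\le\delta\quad\Longrightarrow\quad Y_{k+1}=\theta Y_k.\tag{3.9}$$

**Step 4: smallness at a controlled scale.** For $\varepsilon\in(0,1)$ let $P_k':=\{(y,s)\in P_k:t-s\ge\varepsilon r_k^2\}$. On this set,
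$$G(t-s,x,y)\ge c^{-1}e^{-c/\varepsilon}r_k^{-d}.$$
Each point belongs to at most $1+\log_4(1/\varepsilon)$ of the sets $P_k'$. Hence (3.5) with $r=0$ gives
$$\sum_{k\ge0}r_k^{-d}\int_{P_k'}|\nabla\sigma|^2\le e^{c/\varepsilon}.$$
The remaining layer $P_k\setminus P_k'$ has measure at most $c\varepsilon r_k^{d+2}$. For $k\ge1$, Hölder's inequality and the first estimate in (3.8) show that it contributes at most $c\ell^{-2}\varepsilon^{1/6}$ to $D_k$.

Since $Y_k\le\theta^k+\sum_{j\le k}\theta^{k-j}D_j$, it follows for every integer $N\ge1$ that
$$\frac1N\sum_{k<N}Y_k\le\frac{e^{c/\varepsilon}}N+c\ell^{-2}\varepsilon^{1/6}.$$
Choose $\varepsilon$ as a small fixed multiple of $\ell^{84}$, so that the last term is at most $\delta/2$. Then choose $N\le\exp(c\ell^{-84})$ so that the other term is at most $\delta/2$. Some $k<N$ satisfies $Y_k\le\delta$. From (3.9), the bound $Y_k\le c$ and (3.6), we conclude that
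$$A_k\le c\ell^{-1}2^N\theta^k\qquad\text{for all }k\ge0.\tag{3.10}$$

**Step 5: conclusion.** Since $3/4>2/3$, (3.10) implies
$$\int_{P_0}a\,\rho(z,\cdot)^{-d-2/3}\le c\sum_{k\ge0}r_k^{-2/3}A_k\le c\ell^{-1}2^N.$$
We have $d+1=\frac23(d+\frac23)+\frac13(d+\frac53)$. Hölder's inequality therefore gives
$$(\mathcal Ia(z))^3\le c\,(\ell^{-1}2^N)^2\int_Qa\,\rho(z,\cdot)^{-d-5/3}.$$
The last kernel is locally integrable in $\mathbb R^{d+1}$. As a function of $z$, the last integral thus has $L^2(Q)$ norm at most $c\|a\|_{L^2(Q)}\le c\ell^{-1}$. Consequently $\|\mathcal Ia\|_{L^6(Q)}\le c\ell^{-1}2^N$, and (3.3) follows from (3.7). ∎

**Consequence.** We return to a solution of (1.3), (1.5) and define
$$\Lambda:=e^e+\|a\|_{\mathcal W_0},\qquad\ell:=\ell_0\big(\ln\ln(\Lambda^2+e^e)\big)^{-\gamma},\qquad f:=u+C_0+a^2\mathbf 1_{\{a>\Lambda^2\}}.$$
By (A4), inequality (3.2) holds. Furthermore,
$$\int_{\{a>\Lambda^2\}}a^4\le\Lambda^{-12}\int_Qa^{10}\le c.$$
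Hence $\|f\|_{L^2(Q)}\le c$, independently of $\Lambda$. Proposition 3.1 gives
$$E:=\ell^{-1}+\|\nabla\sigma\|_{L^6(Q)}\le\exp\exp(c\ell^{-84}).$$

Multiply (3.2) by $a$ and use
$$|\chi_a|\,a|\nabla\sigma||\nabla a|\le\tfrac12|\nabla a|^2+\tfrac\ell2a^3+c\ell^{-2}|\nabla\sigma|^6.$$
This yields $\|a\|_{L^\infty(H)\cap L^2(V)}\le cE^4$ and $\|a\|_{L^3(Q)}\le cE^3$. The gradient of the right-hand side of (1.5) is $(\chi_a-\sigma)\nabla a-(1+a)\nabla\sigma$. Maximal regularity thus gives $\|\sigma\|_{\mathcal W_1}\le cE^4$.

Now apply maximal regularity to (1.3). By (2.3) and interpolation,
$$\begin{aligned}\Lambda&\le c+c\|\sigma\|_{\mathcal W_1}\|a\|_{L^2(H^{7/4})}+c\|a\|_{L^4(Q)}^2\\&\le c+cE^4\|a\|_{L^2(V)}^{1/4}\Lambda^{3/4}+c\|a\|_{L^3(Q)}^{9/7}\Lambda^{5/7}.\end{aligned}$$
Hence $\Lambda\le cE^{20}$, and therefore
$$\ln\ln\Lambda\le c\ell^{-84}\le c(\ln\ln\Lambda)^{84\gamma}.$$
Since $84\gamma<1$, this bounds $\Lambda$, and then also $E$. We have proved
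$$\|a\|_{\mathcal W_0}+\|\sigma\|_{\mathcal W_1}\le c.\tag{3.11}$$

**Lemma 3.2.** *Let $a^*\in\mathcal W_0$, $\sigma^*\in\mathcal W_1$ and $q\in L^\infty(L^3(\Omega))$ have norms at most $M$. For all data $(f_1,f_2,\alpha(0),\omega(0))$ in $\mathcal D:=L^2(Q)\times L^2(V)\times V\times W$, the system*
$$\begin{aligned}\partial_t\alpha-\Delta\alpha+\chi_a\operatorname{div}(\alpha\nabla\sigma^*+a^*\nabla\omega)-q\alpha&=f_1,\\ \partial_t\omega-\Delta\omega+(1+a^*)\omega+(\sigma^*-\chi_a)\alpha&=f_2\end{aligned}\tag{3.12}$$
*has a unique solution in $\mathcal W_0\times\mathcal W_1$. Its norm is at most $C(M)$ times the norm of the data.*

*Proof.* By (2.3), the terms added to the two heat operators are bounded in $H\times V$, at almost every time, by
$$C(M)\big(\|\alpha\|_{H^{7/4}}+\|\omega\|_{H^{11/4}}\big)\le\varepsilon\big(\|\alpha\|_W+\|\omega\|_{W_3}\big)+C(M,\varepsilon)\big(\|\alpha\|_V+\|\omega\|_W\big).$$
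Maximal regularity on $(0,t)$ and Gronwall's lemma give the estimate. It remains uniform if these terms are multiplied by $s\in[0,1]$. The method of continuity gives existence. ∎

**Existence for the subsystem.** Define $\mathcal P:\mathcal W_0\times\mathcal W_1\to\mathcal D$ by
$$\mathcal P(a,\sigma):=\big(\partial_ta-\Delta a+\chi_a\operatorname{div}(a\nabla\sigma)-S_a(a),\ \ \partial_t\sigma-\Delta\sigma-1+\sigma-a(\chi_a-\sigma),\ \ a(0),\ \ \sigma(0)\big).$$
This map is $C^1$, by (2.3) and because $S_a$ induces a $C^1$ map from $L^4(Q)$ to $L^2(Q)$. By Lemma 3.2, its derivative is everywhere invertible.

For two pairs $X_i=(a_i,\sigma_i)$, the difference solves (3.12) with data $\mathcal PX_1-\mathcal PX_2$ and coefficients
$$(a^*,\sigma^*)=\tfrac12(X_1+X_2),\qquad q=\int_0^1S_a'(a_2+s(a_1-a_2))\,ds.$$
Consequently,
$$\|X_1-X_2\|_{\mathcal W_0\times\mathcal W_1}\le C(M)\|\mathcal PX_1-\mathcal PX_2\|_{\mathcal D}\tag{3.13}$$
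whenever both pairs have norm at most $M$. Thus $\mathcal P$ is a $C^1$ diffeomorphism onto an open subset of $\mathcal D$.

Consider the set of $s\in[0,1]$ for which $(su,0,sa_0,1+s(\sigma_0-1))$ belongs to the range of $\mathcal P$. It is open, and it contains $0$ because $\mathcal P(0,1)=(0,0,0,1)$. It is closed by (3.11) and (3.13). Hence it contains $1$, which solves (1.3), (1.5).

### 3.2. The Cahn–Hilliard subsystem

Here $\sigma$ may be any element of $\mathcal W_1$, and $c$ depends on it only through a bound for its norm. We set
$$\beta(r):=F'(r)+\lambda r,\qquad g(r):=\mathfrak h(r)-mr,\qquad\kappa:=\chi_\varphi+c_\varphi,\qquad\nu:=\mu-\chi_\varphi n.$$
Let $J\subset I$ be the smallest interval containing $\overline{\varphi_0}$, $m^{-1}\inf\mathfrak h$ and $m^{-1}\sup\mathfrak h$. Choose compact intervals $I_k\uparrow I$ such that $J\cup\varphi_0(\overline\Omega)$ lies in the interior of $I_1$.

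Let $\beta_k\in C^1(\mathbb R)$ equal $\beta$ on $I_k$ and be affine on either side of $I_k$. It is nondecreasing and Lipschitz continuous. The *regularized system* is
$$\begin{gathered}\partial_t\varphi-\Delta\nu=g(\varphi),\qquad-\Delta\varphi+\beta_k(\varphi)=\nu+\chi_\varphi n+\lambda\varphi,\\ \partial_tn-\Delta n=\kappa\varphi+c_nn+c_\sigma\sigma+c_0,\end{gathered}\tag{3.14}$$
with the original boundary and initial conditions.

We project (3.14) and the initial data onto finitely many Neumann eigenfunctions, including the constants. The resulting system has a global solution of class $C^1$ in time. The next three steps are performed on this solution. They are uniform in $k$ and in the number of eigenfunctions, once that number is large.

**Control of the mean value.** We have $\overline\varphi{}'+m\overline\varphi=\overline{\mathfrak h(\varphi)}$. Variation of constants gives $\overline\varphi(t)\in J$ for all $t$.

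**First a priori estimate.** Testing the first two equations by $\varphi$ and $-\Delta\varphi$ gives
$$\frac12\frac d{dt}\|\varphi\|^2+\|\Delta\varphi\|^2\le\int_\Omega g(\varphi)\varphi-\int_\Omega(\chi_\varphi n+\lambda\varphi)\Delta\varphi.$$
Add the third equation tested by $n$ and apply Gronwall's lemma. Maximal regularity for $n$ then yields
$$\|\varphi\|_{L^\infty(H)\cap L^2(W)}+\|n\|_{\mathcal W_1}\le c.$$

Let $\delta_0:=\operatorname{dist}(J,\mathbb R\setminus I_1)>0$. As in [13], distinguishing whether $|r-r'|\ge\delta_0$ or not, we have
$$(\beta_k(r)-\beta_k(r'))(r-r')\ge\delta_0|\beta_k(r)|-c\qquad\text{for }r\in\mathbb R,\ r'\in J.$$
Testing the second equation by $\varphi-\overline\varphi$ and using Poincaré's inequality gives $\|\beta_k(\varphi)\|_1\le c(1+\|\nabla\nu\|)$. Testing it by $1$, we infer
$$\|\nu\|_V\le c(1+\|\nabla\nu\|).\tag{3.15}$$

**Second a priori estimate.** Test the first equation by $\partial_t\nu$, and the time derivative of the second by $\partial_t\varphi$. Since $\beta_k'\ge0$,
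$$\frac d{dt}\Big(\frac12\|\nabla\nu\|^2-\int_\Omega g(\varphi)\nu\Big)+\|\nabla\partial_t\varphi\|^2\le\int_\Omega\big(\chi_\varphi\partial_tn+\lambda\partial_t\varphi-g'(\varphi)\nu\big)\partial_t\varphi.$$
The first equation tested by $\partial_t\varphi$ gives $\|\partial_t\varphi\|^2\le2\|\nabla\nu\|\|\nabla\partial_t\varphi\|+c$. With (3.15), the right-hand side above is therefore at most
$$\tfrac12\|\nabla\partial_t\varphi\|^2+c\big(1+\|\nabla\nu\|^2+\|\partial_tn\|^2\big).$$
The differentiated quantity is at least $\frac14\|\nabla\nu\|^2-c$. Its initial value is bounded, because the projections of $\varphi_0$ converge in $W_3$ and eventually take values in $I_1$. Gronwall's lemma gives
$$\|\nu\|_{L^\infty(V)}+\|\varphi\|_{H^1(V)}\le c.$$

**Consequences.** By Aubin–Lions compactness we obtain a solution $(\varphi_k,\nu_k,n_k)$ of (3.14) with these bounds. Put $\mu_k:=\nu_k+\chi_\varphi n_k$. Testing the second equation by $|\beta_k(\varphi_k)|^{p-2}\beta_k(\varphi_k)$, and also letting $p\to\infty$, gives
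$$\|\beta_k(\varphi_k)\|_p\le\|\mu_k+\lambda\varphi_k\|_p\quad\text{a.e. in }(0,T),\qquad2\le p\le\infty.\tag{3.16}$$
The case $p=6$ and elliptic regularity bound $\varphi_k$ in $L^\infty(W^{2,6}(\Omega))$. The first equation bounds $\nu_k$, and hence $\mu_k$, in $L^2(W_3)$. The case $p=\infty$ then bounds $\beta_k(\varphi_k)$ in $L^2(L^\infty(\Omega))$. All the bounds corresponding to (2.1) are thus uniform in $k$.

**Passage to the limit.** Along a subsequence, $\varphi_k\to\varphi$ uniformly on $\overline Q$, and all the variables converge weakly or weakly star. By continuity, $\|\beta_k(\varphi_k(t))\|_6\le c$ for every $t$. At a point where $\varphi\notin I$, (A2) and monotonicity force $|\beta_k(\varphi_k)|\to\infty$. By Fatou's lemma, for every $t$ we have $\varphi(\cdot,t)\in I$ a.e. and
$$\|\beta(\varphi(t))\|_p\le\liminf_{k\to\infty}\|\beta_k(\varphi_k(t))\|_p,\qquad2\le p\le\infty.\tag{3.17}$$
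Moreover, $\beta_k(\varphi_k)\to\beta(\varphi)$ almost everywhere and weakly in $L^2(Q)$. The limit is therefore a solution with the bounds stated in Theorem 2.1.

**Separation property.** For almost every $t$, $F'(\varphi(t))$ is bounded, and so $\varphi(\overline\Omega,t)\subset I$. The exceptional set of times is closed because $\varphi$ is continuous. In case (i), (2.2) is just the uniform bound for $\varphi$.

In case (ii) we follow [10, 9]. The planar inequality $\|v\|_p\le c\sqrt p\,\|v\|_V$, together with (3.16) and (3.17), gives $\|F'(\varphi(t))\|_p\le c\sqrt p$ for all finite $p\ge2$. Hence $\int_\Omega\exp(|F'(\varphi(t))|^2/c)\le c$, and so $\|F''(\varphi(t))\|_6\le c$.

At the nonexceptional times, the chain rule now bounds $F'(\varphi(t))$ uniformly in $W^{1,3}(\Omega)\hookrightarrow L^\infty(\Omega)$. Property (2.2) follows from (A2) and continuity. This proves Theorem 2.1, except for uniqueness.

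## 4. Uniqueness and continuous dependence

For $(a,\sigma)$, both assertions follow from (3.13). For $\varphi$, the difficulty is that two solutions need not have the same mean value. We correct the mean by a weight that vanishes near the singular values of $F$.

**The weight.** Fix a smooth $\zeta:\mathbb R\to[0,1]$, supported in the interior of $I_1$ and equal to $1$ near $J$. Let $\varphi$ be the first component of a solution of the original or the regularized system.

The functions $\varphi(t)$ are uniformly Hölder continuous. Since $\Omega$ is connected, each attains its mean value, which lies in $J$. Hence $\zeta(\varphi(t))=1$ on the intersection of $\Omega$ with a ball of fixed radius centered in $\overline\Omega$. It follows that $\overline{\zeta(\varphi(t))}\ge1/c$. Therefore $w:=\zeta(\varphi)/\overline{\zeta(\varphi)}$ satisfies
$$\overline w\equiv1,\qquad\|w\|_{L^\infty(Q)}+\|w\|_{L^\infty(V)}+\|\partial_tw\|_{L^2(Q)}\le c.\tag{4.1}$$

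**The estimate.** Consider two solutions of the Cahn–Hilliard subsystem with inputs $\sigma_1,\sigma_2\in\mathcal W_1$, and denote their differences by $\varphi,\nu,n,\sigma$. For the moment, $c$ may depend on the norms (2.1) of both solutions. Let $w$ be the weight of $\varphi_1$, and put $\xi:=\beta(\varphi_1)-\beta(\varphi_2)$.

Let $\delta_1:=\operatorname{dist}(\operatorname{supp}\zeta,\mathbb R\setminus I_1)$. Where $w\ne0$ and $|\varphi|<\delta_1$, we have $|\xi|\le c|\varphi|$. Where $w\ne0$ and $|\varphi|\ge\delta_1$, we have $|\xi|\le(c+|\beta(\varphi_2)|)|\varphi|/\delta_1$. Thus
$$\|w\xi\|_1\le c(1+\|\beta(\varphi_2)\|)\|\varphi\|\le c\|\varphi\|.\tag{4.2}$$

The mean satisfies $|\overline\varphi{}'|\le c\|\varphi\|$. The function $y:=\varphi-\overline\varphi w$ has zero mean and solves
$$\partial_ty-\Delta\nu=f:=g(\varphi_1)-g(\varphi_2)-\overline\varphi{}'w-\overline\varphi\,\partial_tw.$$
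Let $\mathcal N$ be the inverse of $-\Delta$ with Neumann conditions on functions of zero mean, and let $\|y\|_*:=\|\nabla\mathcal Ny\|$. Test by $\mathcal Ny$ and insert $\nu=-\Delta\varphi+\xi-\lambda\varphi-\chi_\varphi n$. This gives
$$\frac12\frac d{dt}\|y\|_*^2+\|\nabla\varphi\|^2+\int_\Omega\xi\varphi=\overline\varphi\int_\Omega(\nabla\varphi\cdot\nabla w+\xi w)+\int_\Omega(\lambda\varphi+\chi_\varphi n)y+\int_\Omega f\,\mathcal Ny.$$

Set $\mathcal E:=\|y\|_*^2+\overline\varphi^2+\|n\|^2$. We use $\xi\varphi\ge0$, (4.1) and (4.2), and test the equation for $n$ by $n$. The result is
$$\mathcal E'+\|\nabla\varphi\|^2\le c\|\varphi\|^2+c(1+\|\partial_tw\|)\mathcal E+c\|\sigma\|^2.$$
From $\|y\|^2\le\|\nabla y\|\|y\|_*$ and (4.1), we get $\|\varphi\|^2\le\varepsilon\|\nabla\varphi\|^2+c_\varepsilon\mathcal E$. Gronwall's lemma yields
$$\|\varphi\|_{L^\infty(V^*)\cap L^2(V)}+\|n\|_{L^\infty(H)}\le c\|\sigma\|_{L^2(Q)}.$$
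Maximal regularity then gives $\|n\|_{\mathcal W_1}\le c\|\sigma\|_{L^2(V)}$.

This proves uniqueness, since $\mu$ is determined by (1.2). The two solutions are therefore those of Section 3, and the constants have the claimed dependence. Theorems 2.1 and 2.2 are proved. The same argument gives uniqueness for (3.14). ∎

## 5. An auxiliary result

Fix $a^*,\sigma^*,q$ as in Lemma 3.2, and let $b,e\in L^\infty(Q)$. Put $\mathcal Z:=H^1(W^*)\cap L^2(W)\hookrightarrow C^0([0,T];H)$. For $\omega\in L^2(Q)$, consider
$$\begin{gathered}\langle\partial_t\psi,v\rangle+\int_\Omega(\Delta\psi-b\psi+\chi_\varphi\eta)\Delta v=\int_\Omega e\psi v\quad\text{for all }v\in W,\\ \partial_t\eta-\Delta\eta=\kappa\psi+c_n\eta+c_\sigma\omega,\qquad\psi(0)=\eta(0)=0.\end{gathered}\tag{5.1}$$
For $f\in L^2(Q)$ and $p_T\in V$, consider also the backward system
$$-\langle\partial_tp_1,v\rangle+\int_\Omega\nabla p_2\cdot\nabla v+\int_\Omega(bp_2-ep_1-\kappa p_4)v=\int_\Omega fv,\tag{5.2}$$
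$$p_2=-\Delta p_1,\qquad-\partial_tp_4-\Delta p_4=\chi_\varphi p_2+c_np_4,\tag{5.3}$$
$$-\partial_tp_3-\Delta p_3-\chi_a\nabla\sigma^*\cdot\nabla p_3-qp_3+(\sigma^*-\chi_a)p_5=0,\tag{5.4}$$
$$-\langle\partial_tp_5,v\rangle+\int_\Omega(\nabla p_5-\chi_aa^*\nabla p_3)\cdot\nabla v+\int_\Omega(1+a^*)p_5v=c_\sigma\int_\Omega p_4v,\tag{5.5}$$
$$p_1(T)=p_T,\qquad p_3(T)=p_4(T)=p_5(T)=0,\tag{5.6}$$
where $v\in V$ is arbitrary.

**Theorem 5.1.** *(a) Problem (5.1) has a unique solution in $\mathcal Z\times\mathcal W_0$. The operator $\mathcal T(b,e):\omega\mapsto\psi$ belongs to $\mathcal L(L^2(Q),\mathcal Z)$ and depends continuously on $(b,e)\in L^\infty(Q)^2$ in the operator norm.*

*(b) Problem (5.2)–(5.6) has a unique solution with*
$$p_1\in H^1(V^*)\cap L^2(W_3),\quad p_2\in L^2(V),\quad p_3\in\mathcal W_0,\quad p_4\in\mathcal W_1,\quad p_5\in\mathcal W_{-1}.$$
*If $(\alpha,\omega)$ solves (3.12) with data $(h,0,0,0)$ and $\psi=\mathcal T(b,e)\omega$, then*
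$$\int_Qf\psi+\int_\Omega p_T\psi(T)=\int_Qhp_3.\tag{5.7}$$

*(c) Suppose also that $b\ge-\lambda$ and $|e|\le M$, and that $|bw|\le M$ for some $w$ satisfying (4.1) with $M$ in place of $c$. Then*
$$\begin{aligned}&\|p_1\|_{L^\infty(V)\cap L^2(W_3)}+\|(b+\lambda)^{1/2}p_2\|_{L^2(Q)}+\|p_3\|_{\mathcal W_0}+\|p_4\|_{\mathcal W_1}+\|p_5\|_{\mathcal W_{-1}}\\&\qquad\le K_3\big(\|f\|_{L^2(Q)}+\|p_T\|_V\big),\end{aligned}\tag{5.8}$$
*where $K_3$ depends only on $M,\lambda,\Omega,T$ and the constants in (A1).*

*Proof.* **Solvability.** The bilinear form of (5.1) is bounded on $W\times V$ and coercive up to a multiple of the $H\times H$ norm. Lions' theorem for variational parabolic problems gives unique solvability, and maximal regularity gives $\eta\in\mathcal W_0$. The parabolic operator depends continuously on $(b,e)$, and hence so does its inverse. This proves (a).

Equations (5.2), (5.3) form the transposed problem, to which the same theorem applies. Its solution satisfies $-\partial_tp_1+\Delta^2p_1\in L^2(Q)$ and $p_1(T)\in V$. An eigenfunction expansion gives the stated regularity of $p_1$ and $p_2$, and maximal regularity gives that of $p_4$.

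In (5.4), (5.5), the terms added to the backward heat operators are bounded in $H\times V^*$ by $C(M)(\|p_3\|_{H^{7/4}}+\|p_5\|)$. The proof of Lemma 3.2 therefore gives a unique solution with
$$\|p_3\|_{\mathcal W_0}+\|p_5\|_{\mathcal W_{-1}}\le C(M)\|p_4\|_{L^2(Q)}.\tag{5.9}$$

**Duality.** Test (5.1) by $(p_1,p_4)$, test the equations for $(p_1,p_4)$ by $(\psi,\eta)$, and subtract. The left-hand side of (5.7) is seen to equal $c_\sigma\int_Q\omega p_4$. Doing the same with (3.12) and (5.4), (5.5) gives $\int_Qhp_3=c_\sigma\int_Q\omega p_4$. This proves (b).

**Uniform estimate.** In this step $c$ has the dependence stated for $K_3$. Put $\pi:=\int_\Omega p_1w$. Since $\overline w=1$, Poincaré's inequality gives $\|p_1\|_V\le c(\|\nabla p_1\|+|\pi|)$. Taking $v=w$ in (5.2) and using $|bw|\le M$, we find
$$|\pi'|\le c\big(\|p_2\|_V+\|p_4\|+\|f\|\big)+c(1+\|\partial_tw\|)\|p_1\|.$$
Now take $v=p_2$ in (5.2), and test the equation for $p_4$ by $p_4$. With $\mathcal E:=\|\nabla p_1\|^2+\pi^2+\|p_4\|^2$, we obtain
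$$-\tfrac12\mathcal E'+\|\nabla p_2\|^2+\int_\Omega(b+\lambda)p_2^2\le c\|p_2\|^2+c|\pi|\|p_2\|_V+c(1+\|\partial_tw\|)\mathcal E+c\|f\|^2.$$
The first two terms on the right are handled by $\|p_2\|^2\le\|\nabla p_1\|\|\nabla p_2\|$ and Young's inequality. Gronwall's lemma, applied backward in time, bounds $p_1$ in $L^\infty(V)$, $p_2$ in $L^2(V)$, and the weighted term. Elliptic and maximal regularity in (5.3), followed by (5.9), complete (5.8). ∎

## 6. The control problem

From now on we assume (A1)–(A5) and:

**(A6)** $b_1,b_2\ge0$, $b_3>0$, $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in V$. The set $\mathcal U_{\rm ad}\subset L^2(Q)$ is nonempty, closed and convex, and consists of nonnegative functions.

This includes the box $\{0\le u\le u_{\max}\}$ of [7], as well as the whole nonnegative cone. Let $\mathcal S(u)$ be the component $\varphi$ of the solution, and let $\mathcal S_k(u)$ be its counterpart for the regularized system (3.14). The control problem is to minimize $\mathcal J(\mathcal S(u),u)$ over $\mathcal U_{\rm ad}$.

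**Lemma 6.1.** *Let $u_k\ge0$ and $u_k\rightharpoonup u$ in $L^2(Q)$. Then $\mathcal S(u_k)$ and $\mathcal S_k(u_k)$ converge to $\mathcal S(u)$ in $C^0(\overline Q)$. For fixed $j$, also $\mathcal S_j(u_k)\to\mathcal S_j(u)$ in $C^0(\overline Q)$.*

*Proof.* By (3.11), a subsequence of $(a_k,\sigma_k)$ converges weakly in $\mathcal W_0\times\mathcal W_1$ and strongly in $L^2(H^{7/4})\times L^2(H^{11/4})$. The bound in $L^{10}(Q)$ also gives strong convergence of $a_k$ in $L^4(Q)$. By (2.3) and (A4), the limit solves (1.3), (1.5) with control $u$.

The remaining variables obey the uniform bounds of Section 3.2. The passage to the limit performed there applies in all three cases. Uniqueness identifies the limit and gives convergence of the whole sequence. ∎

**Theorem 6.2.** *The control problem has a solution.*

*Proof.* Since $b_3>0$, a minimizing sequence is bounded in $L^2(Q)$. A subsequence converges weakly to some $u^*\in\mathcal U_{\rm ad}$. Lemma 6.1 and weak lower semicontinuity of the norm show that $u^*$ is optimal. ∎

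## 7. Necessary conditions for optimality

Let $\mathcal U$ be the set of $u\in L^2(Q)$ for which $(u,0,a_0,\sigma_0)$ lies in the range of $\mathcal P$. By Section 3.1, $\mathcal U$ is open and contains every nonnegative control. The map $u\mapsto(a,\sigma)$ is $C^1$ from $\mathcal U$ to $\mathcal W_0\times\mathcal W_1$. Sections 3.2 and 4 allow any input $\sigma\in\mathcal W_1$, so $\mathcal S$ and $\mathcal S_k$ are defined on $\mathcal U$.

Given $u^*\in\mathcal U$ with state $(\varphi^*,\mu^*,a^*,n^*,\sigma^*)$, we choose
$$\begin{gathered}q=S_a'(a^*),\qquad b=F''(\varphi^*),\qquad e=\mathfrak h'(\varphi^*)-m,\\ f=b_1(\varphi^*-\varphi_Q),\qquad p_T=b_2(\varphi^*(T)-\varphi_\Omega).\end{gathered}\tag{7.1}$$

**Theorem 7.1.** *Let $u^*\in\mathcal U$ and suppose that $\varphi^*(\overline Q)\subset I$. Then $\mathcal S:\mathcal U\to\mathcal Z$ is Fréchet differentiable at $u^*$, and*
$$D\mathcal S(u^*)h=\mathcal T(b,e)\omega,$$
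*where $(\alpha,\omega)$ solves (3.12) with data $(h,0,0,0)$. The same holds for $\mathcal S_k$ at every $u^*\in\mathcal U$, with $\varphi^*=\mathcal S_k(u^*)$ and $\beta_k'-\lambda$ in place of $F''$.*

*Proof.* Let $\varphi^h,\sigma^h$ correspond to $u^*+h$. As $h\to0$ in $L^2(Q)$,
$$\sigma^h-\sigma^*=\omega+o(\|h\|_{L^2(Q)})\quad\text{in }\mathcal W_1.$$
The bounds of Section 3.2, compactness and uniqueness give $\varphi^h\to\varphi^*$ uniformly. Hence
$$b_h:=\int_0^1F''(\varphi^*+s(\varphi^h-\varphi^*))\,ds\to b,\qquad e_h:=\int_0^1g'(\varphi^*+s(\varphi^h-\varphi^*))\,ds\to e$$
in $L^\infty(Q)$. Subtracting the state equations gives $\varphi^h-\varphi^*=\mathcal T(b_h,e_h)(\sigma^h-\sigma^*)$. The claim follows from Theorem 5.1(a). The proof for $\mathcal S_k$ is identical. ∎

In general $b$ need not be bounded. We then work on
$$\mathcal O:=\{z\in\overline Q:\varphi^*(z)\in I\}.$$
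By Theorem 2.1, this relatively open set has full measure in every time slice, and it contains the whole slice for almost every time.

**Theorem 7.2.** *Let $u^*\in\mathcal U_{\rm ad}$ be locally optimal with respect to the $L^2(Q)$ norm, and adopt (7.1). There exist*
$$p_1\in C^0([0,T];H)\cap L^\infty(V)\cap L^2(W_3),\quad p_2\in L^2(V),\quad p_3\in\mathcal W_0,\quad p_4\in\mathcal W_1,\quad p_5\in\mathcal W_{-1},$$
*with $|b|^{1/2}p_2\in L^2(Q)$, that satisfy (5.3)–(5.6) and*
$$\int_Q\Big(p_1\partial_tv+\nabla p_2\cdot\nabla v+(bp_2-ep_1-\kappa p_4)v\Big)=\int_Qfv+\int_\Omega p_Tv(T)\tag{7.2}$$
*for all $v\in C^1(\overline Q)$ with $\operatorname{supp}v\subset\mathcal O$ and $v(0)=0$. Moreover,*
$$\int_Q(p_3+b_3u^*)(u-u^*)\ge0\qquad\text{for all }u\in\mathcal U_{\rm ad}.\tag{7.3}$$
*Equivalently, $u^*$ is the $L^2(Q)$ projection of $-p_3/b_3$ onto $\mathcal U_{\rm ad}$.*

*If $\mathcal O=\overline Q$, in particular in cases (i) and (ii) of Theorem 2.1, then (5.2) holds and the adjoint state is unique.*

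*Proof.* **Approximation.** We use Barbu's adapted cost functional [4]. Let $\mathcal B$ be a closed ball in $L^2(Q)$, centered at $u^*$, such that $u^*$ is optimal in $\mathcal U_{\rm ad}\cap\mathcal B$. By Lemma 6.1, the functional
$$j_k(u):=\mathcal J(\mathcal S_k(u),u)+\tfrac12\|u-u^*\|_{L^2(Q)}^2$$
has a minimizer $u_k$ on this set. Along a subsequence, $u_k\rightharpoonup\tilde u\in\mathcal U_{\rm ad}\cap\mathcal B$. Lemma 6.1 and $j_k(u_k)\le j_k(u^*)$ give
$$\mathcal J(\mathcal S(\tilde u),\tilde u)+\tfrac12\limsup_{k\to\infty}\|u_k-u^*\|^2_{L^2(Q)}\le\mathcal J(\varphi^*,u^*)\le\mathcal J(\mathcal S(\tilde u),\tilde u).$$
Thus $u_k\to u^*$ strongly. Consequently $(a_k,\sigma_k)\to(a^*,\sigma^*)$ in $\mathcal W_0\times\mathcal W_1$, and $\varphi_k:=\mathcal S_k(u_k)\to\varphi^*$ uniformly.

Let $p^k$ solve (5.2)–(5.6) with the data (7.1) evaluated at the regularized state, and with $b^k:=\beta_k'(\varphi_k)-\lambda$ in place of $b$. For large $k$, the control $u_k$ is interior to $\mathcal B$. Theorem 7.1 and (5.7) then give
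$$\int_Q(p_3^k+b_3u_k+u_k-u^*)(u-u_k)\ge0\qquad\text{for all }u\in\mathcal U_{\rm ad}.\tag{7.4}$$

**Passage to the limit.** Let $w_k$ be the weight of $\varphi_k$. It satisfies (4.1) uniformly in $k$. Since $\beta_k=\beta$ on $I_1$, we also have $|b^kw_k|\le c$. Theorem 5.1(c) therefore bounds $p^k$ uniformly, and a subsequence converges weakly or weakly star to some $p$.

On compact subsets of $\mathcal O$ we have $b^k\to b$ uniformly. The other coefficients converge strongly: $S_a'(a_k)\to q$ in $L^\infty(L^6(\Omega))$, and $g'(\varphi_k)\to e$ uniformly. We can thus pass to the limit in (5.3)–(5.5), in the final conditions for $p_3,p_4,p_5$, and in the integrated form (7.2) of (5.2). Inequality (7.4) becomes (7.3).

Finally, apply weak lower semicontinuity on compact sets exhausting $\mathcal O$. This gives $(b+\lambda)^{1/2}p_2\in L^2(Q)$, and hence $|b|^{1/2}p_2\in L^2(Q)$.

**Continuity of $p_1$.** Fix $t_0\in[0,T]$, and let $v\in C_c^\infty(\Omega)$ satisfy $\operatorname{supp}v\times\{t_0\}\subset\mathcal O$. For $t$ near $t_0$, the functions $b^k(t)$ are uniformly bounded on $\operatorname{supp}v$. By (5.2), the functions $t\mapsto\int_\Omega p_1^k(t)v$ are bounded in $H^1$ near $t_0$, and so they are equicontinuous at $t_0$.

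Such $v$ are dense in $H$, since the slice of $\mathcal O$ at $t_0$ is open and has full measure. All the values $p_1^k(t)$ lie in a bounded subset of $V$, on which the weak and strong topologies of $H$ agree. Hence $(p_1^k)$ is equicontinuous with values in $H$. By the Arzelà–Ascoli theorem, $p_1^k\to p_1$ in $C^0([0,T];H)$. In particular, $p_1(T)=p_T$.

**Uniqueness in the separated case.** If $\mathcal O=\overline Q$, then $b$ is bounded. Identity (7.2) gives $p_1\in H^1(V^*)$ and (5.2), and Theorem 5.1(b) applies. ∎

**Remark 7.3.** Theorem 7.2 also holds for controls that are locally optimal with respect to $L^\infty(Q)$ perturbations, if $\mathcal U_{\rm ad}$ is bounded in $L^\infty(Q)$. Apply it to the closed convex set $\{u\in\mathcal U_{\rm ad}:|u-u^*|\le\varepsilon\}$. Then use the controls $u^*+s(u-u^*)$, with small $s>0$, to recover (7.3) on all of $\mathcal U_{\rm ad}$.
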